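# Consistency of the Iterated Conditional Expectation Algorithm: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ICE (Iterated Conditional Expectation) algorithm of Baranyi and Bolla predicts the responses of a DAG or of a regression graph by composing local averaging smoothers. Their main theorem asserts that the composition is mean-square consistent whenever the individual smoothers are. This assertion is shown to be false, so it cannot be proved at its stated strength. It fails even for bounded variables and ordinary nearest neighbor smoothers. The same conclusion is then proved, for all DAGs and regression graphs, under three conditions on the responses that have a predicted parent. None of the three can be dropped. The proof consists of one variance identity and dominated convergence. The condition on the weights is verified for nearest neighbor and kernel smoothers, and the result is applied to Gaussian and compactly supported models.

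*Keywords:* graphical models, local averaging, regressor chains, mean-square consistency, counterexample

## 1. Introduction

In a DAG (Directed Acyclic Graph) or a regression graph [2], arrows lead from context variables, through intermediate responses, to the primary responses. The ICE algorithm of Baranyi and Bolla [1] regresses each response on its parents in a complete training sample. For a new case only the context is observed, and unobserved parents are replaced by their predictions. Theorem 3.1 of [1] asserts that mean-square consistency passes from the individual smoothers to their composition along a DAG. Theorem 3.2 of [1] asserts the same for regression graphs.

Both assertions are false, as is Lemma 3.1 of [1], on which they rest. The proof of that lemma bounds integrals along the graph of a function by integrals with respect to the joint distribution of the regressors. This distribution is absolutely continuous, so the graph is a null set, and no such bound holds. **We therefore do not prove the theorem as stated. We refute it, and prove its conclusion under corrected hypotheses.** We know of no earlier correction or alternative proof.

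In machine learning, compositions of this kind are called regressor chains. The mismatch between their training and prediction inputs is discussed by Spyromitros-Xioufis et al. [3], and their error propagation by Read and Martino [4]. Mammen, Rothe, and Schienle [5] treat the related problem of estimated regressors with empirical process methods and obtain rates under smoothness assumptions. Giegrich, Oomen, and Reisinger [6] extend Stone's consistency theorem to policy evaluation from episodic data.

Our argument is closest to that of Stone [7], as presented in Chapter 4 of [8]. The splitting into noise and bias is his, and so are the requirements that the weights be local and small. We add one observation: the prediction of a parent never uses the training values of its child. Conditioning on the older variables therefore fixes both the weights and the point of evaluation, while the errors of the child remain independent and centered. So the same sample can serve in every step. Unlike the argument in [1], ours needs no approximation of the regression functions, and a single lemma covers every step of both theorems.

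The rest of the paper is arranged as follows. Section 2 fixes the notation. Section 3 contains the counterexamples and the corrected theorems. The usual smoothers are checked in Section 4, and particular models in Section 5. Limitations are discussed in Section 6, and two classical results are recalled in Appendix A.

## 2. Description of the algorithm

### 2.1. ICE on a DAG

Let $\mathbf X=(X_1,\dots,X_d)$ have an absolutely continuous distribution with finite variances, Markov compatible with a DAG. As in [1], parents have larger labels than their children. The parentless, or context, variables are $\mathbf X_{>k}=(X_{k+1},\dots,X_d)$. For $j\le k$ we thus have

$$X_j\perp\!\!\!\perp \mathbf X_{>j}\mid \mathbf X_{\mathrm{pa}(j)}. \tag{1}$$

Fix versions $P_j(\mathbf x)$ and $\sigma_j^2(\mathbf x)$ of the conditional mean and variance of $X_j$ given $\mathbf X_{\mathrm{pa}(j)}=\mathbf x$.

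The training sample $\mathbf X^{(1)},\dots,\mathbf X^{(n)}$ consists of independent copies of $\mathbf X$, also independent of the test case $\mathbf X$. We call $X_j^{(1)},\dots,X_j^{(n)}$ its $j$th column. A local averaging smoother has the form

$$S_j^{(n)}(\mathbf x)=\sum_{i=1}^n W_j^{(n,i)}(\mathbf x)\,X_j^{(i)}.$$

The weights are non-negative, sum to 1, and are measurable functions of $\mathbf x$ and of the columns $j,\dots,d$. The smoother is *mean-square consistent* if

$$\mathbb E\big[S_j^{(n)}(\mathbf X_{\mathrm{pa}(j)})-P_j(\mathbf X_{\mathrm{pa}(j)})\big]^2\to0,\qquad n\to\infty. \tag{2}$$

For example, the $m_n$-NN smoother puts weight $1/m_n$ on each of the $m_n$ observations whose parent vectors are nearest to $\mathbf x$, with ties broken by index. We always take $m_n\to\infty$ and $m_n/n\to0$, so that (2) holds by Theorem A.1.

Put $T_j=T_j^{(n)}=X_j$ for $j>k$. The iterated conditional expectations and the iterated smoothings are

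$$T_j=P_j(\mathbf T_{\mathrm{pa}(j)}),\qquad T_j^{(n)}=S_j^{(n)}(\mathbf T^{(n)}_{\mathrm{pa}(j)}),\qquad j=k,\dots,1.$$

Every $T_j$ is a function of $\mathbf X_{>k}$. In this notation, Theorem 3.1 of [1] claims that if (2) holds for all $j\le k$, then

$$\mathbb E\big[T_j^{(n)}-T_j\big]^2\to0\quad\text{for all } j\le k. \tag{3}$$

Let $\mathcal F_j^{(n)}$ be the $\sigma$-field generated by $\mathbf X_{>k}$ and the columns $j+1,\dots,d$. By induction, $T_l^{(n)}$ uses only $\mathbf X_{>k}$ and the columns $l,\dots,d$. Hence

$$\mathbf T^{(n)}_{\mathrm{pa}(j)}\ \text{ is } \mathcal F_j^{(n)}\text{-measurable}. \tag{4}$$

We call a response *direct* if all its parents are context variables, and *indirect* otherwise. For a direct response, the limits in (2) and (3) are the same statement.

### 2.2. ICE on a regression graph

Let the chain components be $C_1,\dots,C_\ell$, where $C_\ell$ holds the context variables. A response $X_j\in C_q$ has its parents in $C_{>q}=C_{q+1}\cup\dots\cup C_\ell$, and the Markov property gives (1) with $\mathbf X_{C_{>q}}$ in place of $\mathbf X_{>j}$. Its smoother may use the columns in $C_q\cup C_{>q}$.

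The recursions are unchanged, and $\mathcal F_j^{(n)}$ is now generated by $\mathbf X_{C_\ell}$ and the columns in $C_{>q}$. Then (4) holds again. In both settings, the columns that generate $\mathcal F_j^{(n)}$ are called the *older columns*.

## 3. Consistency of the algorithm

### 3.1. Consistency along a DAG

#### 3.1.1. When only individual consistency is assumed

The first two examples use the DAG $X_3\to X_2\to X_1$ with $k=2$.

**Example 3.1** (infinite error for all smoothers). Let $(X_2,X_3)$ have density $\frac34x_2^2(1+x_2x_3)$ on $[-1,1]^2$. Let $X_1=1/X_2+\varepsilon$, where $\varepsilon$ is an independent standard normal variable. Then $X_3$ is uniform, $X_2$ has density $\frac32x^2$, and $\mathbb EX_1^2=4$. With $m_n$-NN smoothers, all hypotheses of Theorem 3.1 of [1] hold.

For Lebesgue almost all $x\in[-1,1]$ we have $P_2(x)=3x/5$ and $P_1(x)=1/x$. So, whichever versions are chosen,

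$$T_1=\frac5{3X_3}\quad\text{a.s.},\qquad \mathbb ET_1^2=\infty.$$

On the other hand, $|T_1^{(n)}|\le\max_i|X_1^{(i)}|$, which is square integrable. Therefore $\mathbb E[T_1^{(n)}-T_1]^2=\infty$ for every $n$ and for all local averaging smoothers.

The proof in [1] also appeals to a bounded sample space. This does not rescue the statement.

**Example 3.2** (bounded variables). Fix $a\in\{0,1\}$. Let $X_3,X_2,\varepsilon$ be independent, with $X_3$ and $\varepsilon$ uniform on $[-1,1]$, and $X_2$ uniform on $\{x:a\le|x|\le a+1\}$. Put $X_1=2\operatorname{sgn}X_2+\varepsilon$, and use $m_n$-NN smoothers with $m_n=\lfloor\sqrt n\rfloor$.

Let $\delta=n^{-1/3}$. The following two events have probability tending to 1.

- We have $|T_2^{(n)}|>\delta$. This follows from the central limit theorem, since $T_2^{(n)}$ is the mean of $m_n$ independent copies of $X_2$, and $\delta\sqrt{m_n}\to0$.
- Each of the intervals $(a,a+\delta)$ and $(-a-\delta,-a)$ contains at least $m_n$ entries of column 2. Indeed, both counts are binomial with mean $n^{2/3}/2$.

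Suppose both occur and $t=T_2^{(n)}>\delta$. The entries in $(a,a+\delta)$ are at distance less than $a+t$ from $t$, while negative entries are at distance at least $a+t$. So all $m_n$ neighbors of $t$ are positive, and $T_1^{(n)}\ge1$. Likewise, $t<-\delta$ gives $T_1^{(n)}\le-1$.

Changing the signs of columns 1 and 2 preserves the distribution of the sample and changes the sign of $T_1^{(n)}$. Hence $\mathbb E(T_1^{(n)}\mid X_3)=0$, and for every measurable $g$,

$$\liminf_{n\to\infty}\mathbb E\big[T_1^{(n)}-g(X_3)\big]^2\ge\liminf_{n\to\infty}\mathbb E\big[T_1^{(n)}\big]^2\ge1.$$

Thus (3) fails for every choice of versions.

In fact, no additional assumption on the distribution alone can rescue the statement.

**Proposition 3.1.** *For every distribution as in Section 2.1 and every indirect response $X_j$, there are local averaging smoothers that satisfy (2) at all responses, while $\mathbb E[T_j^{(n)}-T_j]^2\ge\operatorname{Var}X_j>0$ for all $n$.*

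*Proof.* Let $l\le k$ be a parent of $j$, and start with $m_n$-NN smoothers everywhere. Then $T_l^{(n)}$ belongs to the finite set $A_n$ of all averages of $m_n$ entries of column $l$. Modify only $S_j^{(n)}$, by putting all weight on the first observation whenever $x_l\in A_n$.

Since $X_l$ has a density and is independent of the sample, $\mathbb P(X_l\in A_n)=0$. So (2) is unaffected. But now $T_j^{(n)}=X_j^{(1)}$, which is independent of $T_j$. □

#### 3.1.2. When the weights are controlled at the predicted values

The examples show that conditions are needed at the points where the algorithm evaluates its smoothers. For a fixed response $X_j$, abbreviate

$$\mathbf U=\mathbf T_{\mathrm{pa}(j)},\qquad \mathbf V_i=\mathbf X^{(i)}_{\mathrm{pa}(j)}.$$

Call a sequence $\mathbf U_n$ a *consistent input* if $\mathbf U_n$ is $\mathcal F_j^{(n)}$-measurable and $\mathbb E\|\mathbf U_n-\mathbf U\|^2\to0$.

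**Assumption 3.1.** *Conditions at the response $X_j$.*

*(i) There is an $M$ such that $P_j(\mathbf x)^2+\sigma_j^2(\mathbf x)\le M(1+\|\mathbf x\|^2)$ for all $\mathbf x$.*

*(ii) Almost surely, $\mathbf U$ is a continuity point of $P_j$.*

*(iii) The weights use only the older columns. For every consistent input, $w_i=W_j^{(n,i)}(\mathbf U_n)$ satisfy*

$$\mathbb E\sum_{i=1}^n w_i\|\mathbf V_i-\mathbf U_n\|^2\to0,\qquad \mathbb E\sum_{i=1}^n w_i^2\to0. \tag{5}$$

Condition (i) covers bounded responses and Gaussian models. Condition (iii) says that the weights are local and small. It does not involve the values of the response, and it is verified in Section 4.

**Lemma 3.1.** *Let Assumption 3.1 hold at $X_j$, let $\mathbf U\in L^2$, and let $\mathbf U_n$ be a consistent input. Then $P_j(\mathbf U)\in L^2$ and*

$$\mathbb E\big[S_j^{(n)}(\mathbf U_n)-P_j(\mathbf U)\big]^2\to0.$$

*Proof.* The first claim follows from (i). Given $\mathcal F_j^{(n)}$, the quantities $\mathbf U$, $\mathbf V_i$, $w_i$ are fixed. By (1), the errors $X_j^{(i)}-P_j(\mathbf V_i)$ are then independent and centered, with variances $\sigma_j^2(\mathbf V_i)$. Therefore

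$$\mathbb E\big[S_j^{(n)}(\mathbf U_n)-P_j(\mathbf U)\big]^2=\mathbb E\sum_i w_i^2\sigma_j^2(\mathbf V_i)+\mathbb E\Big[\sum_i w_iP_j(\mathbf V_i)-P_j(\mathbf U)\Big]^2. \tag{6}$$

Draw a random index $I=I_n$ with $\mathbb P(I=i\mid\mathcal F_j^{(n)})=w_i$. By Jensen's inequality, (6) is at most $\mathbb ER_n$, where

$$R_n=w_I\,\sigma_j^2(\mathbf V_I)+\big[P_j(\mathbf V_I)-P_j(\mathbf U)\big]^2.$$

The limits (5) say that $\mathbb E\|\mathbf V_I-\mathbf U_n\|^2\to0$ and $\mathbb Ew_I\to0$. In particular, $\mathbf V_I\to\mathbf U$ in $L^2$. By (i) and (ii), it follows that $R_n\to0$ in probability. Moreover,

$$0\le R_n\le2M\big(2+\|\mathbf V_I\|^2+\|\mathbf U\|^2\big).$$

The right side converges in $L^1$, so it is uniformly integrable. Hence $\mathbb ER_n\to0$. □

**Theorem 3.1.** *In the setting of Section 2.1, suppose that (2) holds at every direct response and Assumption 3.1 holds at every indirect response. Then*

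$$\mathbb E\big[T_j^{(n)}-T_j\big]^2\to0,\qquad j=k,k-1,\dots,1.$$

*Proof.* We show by backward induction that $T_j\in L^2$ and $T_j^{(n)}\to T_j$ in $L^2$. This is trivial for context variables. For a direct response it follows from Jensen's inequality and (2). For an indirect response, the induction hypothesis and (4) show that $\mathbf U\in L^2$ and that $\mathbf T^{(n)}_{\mathrm{pa}(j)}$ is a consistent input. So Lemma 3.1 applies. □

### 3.2. Consistency along a regression graph

The chain $X_3\to X_2\to X_1$ is a regression graph with one-element components. Hence Examples 3.1 and 3.2 also refute Theorem 3.2 of [1]. The correction is the same.

**Theorem 3.2.** *In the setting of Section 2.2, suppose that (2) holds at every direct response and Assumption 3.1 holds at every indirect response. Then*

$$\mathbb E\big\|\mathbf T^{(n)}_{C_q}-\mathbf T_{C_q}\big\|^2\to0,\qquad q=\ell-1,\dots,1.$$

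*Proof.* By the versions of (1) and (4) in Section 2.2, Lemma 3.1 and the above induction apply to each response of $C_{\ell-1},\dots,C_1$ in turn. Sum the errors within each component. □

## 4. Choice of the smoothers

### 4.1. Nearest neighbor and kernel smoothings

Let $X_j$ have $r$ parents. The Nadaraya–Watson weights at $\mathbf x$ are proportional to $K(\mathbf H_n^{-1}(\mathbf V_i-\mathbf x))$. If all these numbers vanish, the nearest neighbor gets weight 1. We use the following kernels and bandwidths.

- The kernel satisfies $\beta\,\mathbb I_{\{\|\mathbf u\|\le b\}}\le K(\mathbf u)\le1$ for some $\beta,b>0$. It either vanishes for $\|\mathbf u\|>B$, with some finite $B$, or it is the Gaussian kernel $e^{-\|\mathbf u\|^2/2}$.
- The matrix $\mathbf H_n$ is symmetric and may be computed from the older columns. Its eigenvalues lie in $[h_n,ch_n]$, where $c$ and $h_n$ are deterministic, $h_n^2\log n\to0$, and $nh_n^r/\log n\to\infty$.

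This includes the Gaussian and Epanechnikov product kernels, as well as full bandwidth matrices. It also includes Scott's rule, used in [1], if the sample standard deviations are truncated to a fixed compact subinterval of $(0,\infty)$.

**Proposition 4.1.** *Let $\mathbf U\in L^2$. Assumption 3.1(iii) holds*

*(a) for the $m_n$-NN smoother, if $\mathbf U$ is almost surely in the support of $\mathbf X_{\mathrm{pa}(j)}$;*

*(b) for the above kernel smoothers, if almost surely the density of $\mathbf X_{\mathrm{pa}(j)}$ is bounded away from zero on some ball around $\mathbf U$.*

*Proof.* Let $\mathbf U_n$ be a consistent input.

(a) Consider the empirical distance to a measure of [9],

$$D_m(\mathbf x)=\min_{|A|=m}\Big(\frac1m\sum_{i\in A}\|\mathbf V_i-\mathbf x\|^2\Big)^{1/2},\qquad A\subseteq\{1,\dots,n\}.$$

It is a minimum of 1-Lipschitz functions, so $D_m(\mathbf U_n)\le D_m(\mathbf U)+\|\mathbf U_n-\mathbf U\|$. As in Chapter 6 of [8], take $m$ disjoint blocks of $\lfloor n/m\rfloor$ observations, and select from each the one nearest to $\mathbf U$. This gives

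$$\mathbb ED_m(\mathbf U)^2\le\mathbb E\min_{i\le\lfloor n/m\rfloor}\|\mathbf V_i-\mathbf U\|^2.$$

The point $\mathbf U$ is independent of the sample and lies in the support. So if $m/n\to0$, the minimum tends to 0 almost surely. It is dominated by $\|\mathbf V_1-\mathbf U\|^2$, and hence

$$\mathbb ED_m(\mathbf U_n)^2\to0\qquad\text{whenever } m/n\to0. \tag{7}$$

The two sums in (5) equal $D_{m_n}(\mathbf U_n)^2$ and $1/m_n$, which proves (a).

(b) *The weights are local.* For a kernel of compact support, the first sum in (5) is at most $D_1(\mathbf U_n)^2+(Bch_n)^2$. For the Gaussian kernel, put $d_i=\|\mathbf H_n^{-1}(\mathbf V_i-\mathbf U_n)\|$ and $d_*=\min_i d_i$. Then $w_i\le e^{(d_*^2-d_i^2)/2}$, and the standard entropy bound gives

$$\sum_iw_id_i^2\le d_*^2+2\sum_iw_i\log\frac1{w_i}\le d_*^2+2\log n.$$

So the first sum in (5) is at most $c^2D_1(\mathbf U_n)^2+2c^2h_n^2\log n$. In both cases its expectation tends to 0 by (7).

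*The weights are small.* For $\rho>0$, let $G_\rho$ be the set of points $\mathbf u$ such that the density is at least $\rho$ almost everywhere on the open ball of radius $2\rho$ around $\mathbf u$. Condition on $\mathbf U=\mathbf u\in G_\rho$, and partition $\mathbb R^r$ into cubes of diameter $bh_n$.

For large $n$, each cube that meets the ball of radius $\rho$ around $\mathbf u$ has probability at least $p_n=\rho(bh_n/\sqrt r)^r$. So there are at most $1/p_n\le n$ such cubes. By (A.1), outside an event of probability at most $ne^{-np_n/8}$, each of them contains at least $np_n/2$ of the $\mathbf V_i$.

If this happens and $\|\mathbf U_n-\mathbf U\|<\rho$, then the cube containing $\mathbf U_n$ contributes at least $\beta np_n/2$ to the denominator of the weights. Since $\sum_iw_i^2\le\max_iw_i\le1$, we obtain

$$\mathbb E\sum_iw_i^2\le\mathbb P(\mathbf U\notin G_\rho)+\mathbb P(\|\mathbf U_n-\mathbf U\|\ge\rho)+ne^{-np_n/8}+\frac2{\beta np_n}.$$

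The last three terms tend to 0 as $n\to\infty$. The first tends to 0 as $\rho\to0$, by hypothesis. □

### 4.2. Sharpness of the conditions

No part of Assumption 3.1 can be omitted from the theorems. In each of the following cases we use $m_n$-NN smoothers, and (3) fails at $X_1$.

- In Example 3.1, with $P_1(x)=1/x$ for $x\ne0$, (ii) holds, and (iii) holds by Proposition 4.1(a). So (i) is needed.
- In Example 3.2 with $a=0$, (i) holds, and (iii) holds because $T_2=0$ is in the support. So (ii) is needed.
- In Example 3.2 with $a=1$, the function $P_1$ has a bounded continuous version, for which (i) and (ii) hold. So (iii) is needed, as is the support condition in Proposition 4.1(a).

By Proposition 3.1, condition (iii) cannot be replaced by (2), even for Gaussian data.

When $\mathbf X_{\mathrm{pa}(j)}$ and $\mathbf U$ are bounded, the limits (5) are also necessary in the following sense. Fix a consistent input and weights that use only the older columns. Suppose that the conclusion of Lemma 3.1 holds for every response $g(\mathbf X_{\mathrm{pa}(j)})+\varepsilon$, with $g$ bounded and continuous and $\varepsilon$ an independent standard normal variable. Then (6) gives $\mathbb E\sum_iw_i^2\to0$, and $\sum_iw_ig(\mathbf V_i)\to g(\mathbf U)$ in $L^2$. Taking for $g$ truncations of the coordinates and of the squared norm, we get

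$$\sum_iw_i\|\mathbf V_i-\mathbf U\|^2=\Big(\sum_iw_i\|\mathbf V_i\|^2-\|\mathbf U\|^2\Big)-2\mathbf U^T\Big(\sum_iw_i\mathbf V_i-\mathbf U\Big)\to0$$

in $L^1$. Since $\mathbf U_n\to\mathbf U$ in $L^2$, the first limit in (5) follows.

## 5. Application

**Corollary 5.1.** *On a DAG or a regression graph, use mean-square consistent smoothers at the direct responses, and smoothers from Section 4.1 at the indirect ones. With the continuous versions of the $P_j$, the iterated smoothings are mean-square consistent in each of the following cases:*

*(a) $\mathbf X$ is nondegenerate Gaussian;*

*(b) the density of $\mathbf X$ is continuous and positive on a compact box, and zero outside it;*

*(c) $\mathbf X$ follows the simulated model of Section 5.1 of [1]. That is, $X_5,\dots,X_8$ are Gaussian context variables, and*

$$X_4=X_5^2+\varepsilon_4,\quad X_3=X_8^3+\varepsilon_3,\quad X_2=X_6X_7+\varepsilon_2,\quad X_1=X_2+X_3+X_4+\varepsilon_1,$$

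*with independent standard normal errors.*

*Proof.* At each indirect response we check (i), (ii), and the hypotheses of Proposition 4.1(b), which imply those of Proposition 4.1(a).

(a) Each $P_j$ is affine, so $\mathbf U\in L^2$. Each $\sigma_j^2$ is constant, and all marginal densities are continuous and positive.

(b) The marginal densities are continuous and positive on the corresponding boxes. So $P_j$ is continuous on the box of the parents, with values in the interior of the range of $X_j$, and $\sigma_j^2$ is bounded. Set both to zero outside that box. By induction, $\mathbf U$ is almost surely an interior point of it.

(c) Only $X_1$ is indirect. Here $P_1$ is linear, $\sigma_1^2=1$, and $\mathbf U=(X_6X_7,X_8^3,X_5^2)\in L^2$. The density of $(X_2,X_3,X_4)$ is a convolution with the standard normal density, so it is continuous and positive. □

## 6. Discussion

Mean-square consistency controls a smoother at the true values of its regressors, whereas ICE evaluates it at predicted values. Once the weights are controlled there, growth and continuity of the regression function allow the single identity (6) to carry consistency from the parents to the child.

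At indirect responses, our theorems require non-negative weights that do not use the response column. Hence they do not cover cross-validated bandwidths or local linear smoothers in those steps. Categorical responses, which lie outside Theorems 3.1 and 3.2 of [1], are not treated either.

Finally, the limit $T_j$ is the one considered in [1]. In nonlinear models it can differ from the best predictor $\mathbb E(X_j\mid\mathbf X_{>k})$. For example, if $X_2=X_3+\varepsilon_2$ and $X_1=X_2^2+\varepsilon_1$ with independent centered errors, then $T_1=X_3^2$, while $\mathbb E(X_1\mid X_3)=X_3^2+\operatorname{Var}\varepsilon_2$.

## Appendix A. Background material

The following result is needed only to show that the counterexamples satisfy the hypotheses of [1].

**Theorem A.1** (Stone [7]; see Theorem 6.1 of [8]). *Let the regressors have an absolutely continuous distribution, and let the response have finite variance. If $m_n\to\infty$ and $m_n/n\to0$, then the $m_n$-NN smoother is mean-square consistent.*

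In Proposition 4.1(b) we use Chernoff's bound: if $N$ is binomial with mean at least $\lambda$, then

$$\mathbb P(N\le\lambda/2)\le e^{-\lambda/8}. \tag{A.1}$$
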